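# Optimal orders of matching between Maximum A Posteriori estimation and posterior expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two priors form a matching pair when the posterior mean under the first agrees with the Maximum A Posteriori (MAP) estimate under the second up to $o_p(n^{-1})$. We determine how far this agreement can be pushed when the second prior may depend on the sample size. If its logarithm has locally bounded derivatives, the best order available for all first priors is $n^{-1}$, $n^{-3/2}$, $n^{-2}$ or $n^{-5/2}$, or else the matching is exact. We give necessary and sufficient conditions for each case. Any order beyond $n^{-5/2}$ forces an exponential family whose parameter, in dimension two or more, is a projective transform of the natural parameter. Without the bound on derivatives, a matching pair of order $n^{-3/2}$ exists in every regular model and every parameterization.

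**Keywords:** Bayesian inference, Higher-order asymptotics, Information geometry, Prior selection

## 1. Introduction

A posterior mean is computed by integration and a MAP estimate by optimization, so it is useful to know when one can replace the other. Okudo and Yano (2026) show that the posterior mean under $\pi_{\rm PM}$ and the MAP estimate under $\pi_{\rm MAP}$ differ by $o_p(n^{-1})$ if
$$
\partial_c\log\frac{\pi_{\rm PM}}{\pi_{\rm MAP}}=\partial_c\log\pi_{\rm J}+\frac12g^{ab}\Gamma_{abc}. \tag{1}
$$
Here $g$ is the Fisher information, $\pi_{\rm J}$ is the Jeffreys prior, and $\Gamma$ is the e-connection. This leaves two questions. How small can the difference be made? What can be done when (1) has no solution?

This paper answers both, allowing $\pi_{\rm MAP}$ to depend on $n$ but not on the data. Our first theorem sorts all regular models into five classes by their best order of matching, and constructs priors attaining each order. It shows that there is nothing between order $n^{-5/2}$ and exact equality. Our second theorem shows that a rapidly oscillating prior removes the need to solve (1). The remaining obstructions come from the fluctuation of the likelihood, and for continuous data no prior removes them.

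Earlier asymptotic work stops at $n^{-2}$. For flat $\pi_{\rm MAP}$, Ghosh and Liu (2011) obtain $O_p(n^{-3/2})$. Yanagimoto and Ohnishi (2020) obtain $O_p(n^{-2})$ for natural parameters of exponential families. A result of Yanagimoto and Miyata (2024) transfers these upper bounds to other pairs; see Section 3.2 of Miyata and Yanagimoto (2024). S. Yano (2026) extends (1) to a wider class of estimators, again at order $o_p(n^{-1})$.

Exact representations of posterior means by penalized estimates are known for Gaussian noise (Gribonval, 2011) and for certain other exponential families (Gribonval and Nikolova, 2021). Liu (2026) shows that the Gaussian penalty must in general change with the noise level. Our exact construction adapts the convex-duality argument of these papers. To our knowledge, the lower bounds beyond $n^{-1}$, the classification, and the existence of pairs without (1) are new.

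Section 2 states the results and gives a model in each class. Section 3 contains the proofs, and the Supplement lists the regularity conditions.

## 2. Matching prior pairs of higher order

### 2.1. Preparation

Let $y_1,\dots,y_n$ be independent with density $p(y;\theta_0)$, where $\theta_0$ lies in an open convex set $\Theta\subset\mathbb R^d$. Put $\ell=\log p$ and $L(\theta)=n^{-1}\sum_\nu\ell(y_\nu;\theta)$. We assume conditions H1–H3 of the Supplement, which concern smoothness, consistency and posterior tails.

A *prior* means a density $\pi_{\rm PM}=e^h$ that satisfies H3 and does not depend on $n$. Adding a function in $C_c^\infty(\Theta)$ to $h$ gives another prior.

A *partner* is a sequence of possibly improper densities $\pi_{{\rm MAP},n}=e^{u_n}\not\equiv0$, with $u_n:\Theta\to[-\infty,\infty)$ depending on neither the data nor $\theta_0$. The estimate $\hat\theta_{\rm MAP}$ is a measurable global maximizer of $nL+u_n$, required to exist with probability tending to one. The *gap* is $\hat\theta_{\rm PM}-\hat\theta_{\rm MAP}$. A stated order of the gap is required to hold for every $\theta_0$.

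A partner is *tame* if, on each compact set and for large $n$, the derivatives of $u_n$ of orders one to five are continuous and uniformly bounded. Smooth positive densities that do not depend on $n$ are tame.

Coordinate subscripts on scalar functions denote partial derivatives. We use the summation convention and raise indices with $g^{-1}$ unless stated otherwise. Put $K_{abc}=\mathrm E_\theta\ell_{abc}$ and $\Gamma_{abc}=\mathrm E_\theta[\ell_{ab}\ell_c]$, so that
$$
\partial_cg_{ab}=-K_{abc}-\Gamma_{abc}. \tag{2}
$$
A one-form $\sigma$ is *closed* if $\partial_a\sigma_b=\partial_b\sigma_a$. Since $\Theta$ is convex, this holds exactly when $\sigma$ is a gradient.

Let $\mathbf jf$ be the array of derivatives of $f$ of orders two to five. Regress $\mathbf j\ell$ on the score:
$$
\mathbf j\ell=\bar z+\beta^a\ell_a+R,\qquad \bar z=\mathrm E_\theta\,\mathbf j\ell,\qquad \beta^a=g^{ab}\mathrm E_\theta[\ell_b\,\mathbf j\ell]. \tag{3}
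$$
At each $\theta$, let $A$ be a centered Gaussian array with the covariance of $R$. The component $R_{ab}=\ell_{ab}+g_{ab}-\Gamma_{ab}{}^c\ell_c$ is the e-embedding curvature (Efron, 1975; Amari, 1985).

For an array $z$, raising indices with the inverse of $(-z_{ab})$, define
$$
\Phi_c(z)=\tfrac12z_{ca}{}^a,\qquad
\Psi_c(z)=\tfrac18z_{ca}{}^a{}_b{}^b+\tfrac14z_{cab}z^{abr}{}_r+\tfrac16z_{cabr}z^{abr}+\tfrac14z_{cab}z^{ars}z^b{}_{rs}.
$$
These are homogeneous of degrees $0$ and $-1$. Primes denote their derivatives at $\bar z$. Set
$$
\begin{gathered}
\omega_c=\Phi_c(\bar z)=\tfrac12g^{ab}K_{abc},\qquad B_c^a=\Phi'_c[\beta^a],\qquad \gamma_c=\Psi_c(\bar z)-B^a_c\omega_a,\\
\mathcal D_cf=\Phi'_c[\mathbf jf-\beta^af_a]=\tfrac12\big(g^{ab}f_{abc}+K^{ab}{}_cf_{ab}\big)-B_c^af_a,\\
Q_c(A)=\tfrac12\Phi''_c[A,A]=\tfrac12\big(A^{ab}A_{abc}+A^{ar}A_r{}^bK_{abc}\big).
\end{gathered}
$$
By (2), equation (1) reads $\nabla\log\pi_{\rm MAP}=\nabla h+\omega$. Homogeneity gives $\Phi'[\bar z]=0$, and hence $\mathcal D\ell=\Phi'[R]$.

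We use four conditions on the model.

- **(C0)** $\omega$ is closed.
- **(C1)** $\mathcal D\ell=0$ almost surely, at every $\theta$.
- **(C2)** $Q(A)=0$ almost surely, at every $\theta$.
- **(C3)** Either $d=1$, or $\gamma$ is closed and there are a one-form $\phi$ and a constant $\lambda$ such that
$$
\Gamma_{ab}{}^c=\phi_a\delta_b^c+\phi_b\delta_a^c,\qquad \partial_c\phi^a-B_c^a=\lambda\delta_c^a. \tag{4}
$$

The model is an *exponential family* if, for almost every $y$,
$$
\ell(y;\theta)=T(y)\cdot\eta(\theta)-\psi(\theta)+T_0(y)
$$
with smooth $\eta:\Theta\to\mathbb R^d$. Curved families are thus excluded. In an exponential family $R=0$, so (C1) and (C2) hold. We call the family *projective* if $d=1$, or if $w\eta$ is affine for some affine function $w>0$ on $\Theta$.

### 2.2. Main results

We say that the *best order* in a class of partners is $a_n$ if every prior has such a partner with gap $O_p(a_n)$, and some prior has none with gap $o_p(a_n)$.

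**Theorem 2.1.** (a) *Fix a prior $e^h$. Put $\sigma_0=\nabla h+\omega$ and $\sigma_1=\mathcal Dh+\gamma$, and write $\sigma_i=\nabla U_i$ when $\sigma_i$ is closed.*

1. *A tame partner with gap $o_p(n^{-1})$ exists if and only if (C0) holds. Then $u_n=U_0$ has gap $O_p(n^{-3/2})$.*
2. *A tame partner with gap $o_p(n^{-3/2})$ exists if and only if (C0) and (C1) hold. Then $u_n=U_0$ has gap $O_p(n^{-2})$.*
3. *A tame partner with gap $o_p(n^{-2})$ exists if and only if (C0)–(C2) hold and $\sigma_1$ is closed. Then $u_n=U_0+U_1/n$ has gap $O_p(n^{-5/2})$.*

*Here $u_n$ is cut off outside a slowly growing compact set.*

(b) *Every model belongs to exactly one row of the following table.*

| Model | Best order for tame partners |
|---|---|
| (C0) fails | $n^{-1}$ |
| (C0) holds, (C1) fails | $n^{-3/2}$ |
| (C0) and (C1) hold, (C2) or (C3) fails | $n^{-2}$ |
| (C0)–(C3) hold, not a projective exponential family | $n^{-5/2}$ |
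| Projective exponential family | exact |

*In the last row, every prior has a tame partner for which $\hat\theta_{\rm MAP}=\hat\theta_{\rm PM}$ whenever $\bar T=n^{-1}\sum T(y_\nu)$ lies in*
$$
D_n=\operatorname{int}\Big\{x:\int(1+|\theta|)\,e^{n(x\cdot\eta-\psi)+h}\,d\theta<\infty\Big\}.
$$
*This event has probability tending to one.*

**Remark 2.1.** Item 1 is essentially the known theory described in Section 1. In the first two rows of the table, the lower bound holds for every prior. In the next two rows, the obstruction found in the proof is affine in $h$. Any prior that escapes it therefore ceases to do so after an arbitrarily small compactly supported perturbation.

The next theorem removes all the integrability conditions. We say that the data are *continuous* if the sample space is a connected open Euclidean set with Lebesgue measure, and the $\theta$-derivatives of $\ell$ are $C^1$ in $y$.

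**Theorem 2.2.** *In every model, every prior has a smooth positive partner with gap $O_p(n^{-3/2})$. The gap can be made*

- *$O_p(n^{-2})$ under (C1);*
- *$O_p(n^{-5/2})$ under (C1) and (C2);*
- *$O_p(n^{-k})$ for all $k$ simultaneously in an exponential family.*

*For continuous data, these orders are best among all partners. Specifically, a gap $o_p(n^{-3/2})$ for one prior implies (C1), and a gap $o_p(n^{-2})$ for one prior implies (C2). A gap $o_p(n^{-5/2})$ for every prior implies that the model is an exponential family.*

**Remark 2.2.** The partners in Theorem 2.2 oscillate on scales $n^{-1/2}$ and below, and are not proposed for computation. For discrete data, we prove lower bounds only for tame partners.

For the pairs of Okudo and Yano, we obtain the limit law of the gap.

**Corollary 2.1.** *Suppose that a fixed pair satisfies (1) and that its MAP estimate is consistent. Then*
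$$
n^{3/2}(\hat\theta_{\rm PM}-\hat\theta_{\rm MAP})\Rightarrow N\big(0,\;g^{-1}\operatorname{Var}(\mathcal D\ell)\,g^{-1}\big).
$$
*Under (C1), $n^2(\hat\theta_{\rm PM}-\hat\theta_{\rm MAP})\Rightarrow g^{-1}\{\mathcal Dh+\gamma+Q(A)\}$. All quantities are evaluated at $\theta_0$.*

*Proof.* Apply Lemmas 3.1 and 3.2 with $\nabla u_n=\sigma_0$. ∎

In one dimension the classification can be read from the likelihood.

**Corollary 2.2.** *Let $d=1$. The best order for tame partners is $n^{-3/2}$ unless, for smooth $\eta_1,\eta_2$ and almost every $y$,*
$$
\ell(y;\theta)=T_1(y)\eta_1(\theta)+T_2(y)\eta_2(\theta)+T_0(y). \tag{5}
$$
*Under (5), matching is exact for exponential families, and the best order is $n^{-5/2}$ otherwise.*

*Proof.* Conditions (C0) and (C3) are automatic. Since $Q(A)=g^{-1}A_{11}\Phi'[A]$, (C1) implies (C2). Condition (C1) is a homogeneous second-order linear differential equation for the score, with coefficients free of $y$. It therefore implies (5).

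Conversely, assume (5). The functions $\partial_\theta\ell$ and $\partial_\theta^2\ell$ are nonzero, with means $0$ and $-g$. They are thus linearly independent and span the same space as $T_1,T_2$. The function $\mathcal D\ell=\Phi'[R]$ lies in this space, has mean zero, and is uncorrelated with the score. Hence it vanishes. ∎

### 2.3. Examples

The following models show that every case of both theorems occurs.

#### 2.3.1. A nonlinear Gaussian mean

Let $Y\sim N_2((\theta_1,\theta_2+\theta_1^3/6),I)$. Then $\omega=-(\theta_1^3/4,\ \theta_1/2)$ is not closed, so (1) has no solution. The best order for tame partners is $n^{-1}$. The model is an exponential family, so Theorem 2.2 nevertheless gives matching to every polynomial order.

#### 2.3.2. The Cauchy location model

Put $y-\theta=\tan(\varphi/2)$, so that $\varphi$ is uniform on $(-\pi,\pi)$. The score is $\sin\varphi$, and $g=1/2$, $\omega=0$. Differentiation gives
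$$
\mathcal D\ell=-\tfrac32\sin2\varphi-\tfrac12\sin3\varphi.
$$
If one bounded prior is used for both estimates, then $n^{3/2}(\hat\theta_{\rm PM}-\hat\theta_{\rm MAP})\Rightarrow N(0,5)$. No partner of any kind improves this order.

#### 2.3.3. Poisson means

Consider $d\ge2$ independent Poisson variables with means $\theta_a$. Conditions (C0)–(C2) hold, $\gamma=0$, and, without the summation convention,
$$
\mathcal D_ch=\tfrac12\sum_a\theta_ah_{aac}+h_{cc}.
$$
Thus a tame partner with gap $o_p(n^{-2})$ exists exactly when $h_{aab}=h_{abb}$ for all $a,b$. The best order for tame partners is $n^{-2}$.

#### 2.3.4. Circle models

Let $k_l\in\mathbb R^d$ be unit vectors with $\sum k_lk_l^\top=\kappa I$. Observe independent $Y_l\sim N_2((\cos k_l\cdot\theta,\ \sin k_l\cdot\theta),I)$, with $\theta$ in a small ball. Then $K$, $\Gamma$, $\omega$ and $\gamma$ vanish, and $\mathcal Df=\nabla(\Delta f+f)/(2\kappa)$. Hence (C0), (C1) and (C3) hold. Also $A_{ab}=\sum\rho_lk_{la}k_{lb}$ with independent standard normal $\rho_l$, so the model is not an exponential family.

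If the $k_l$ form an orthonormal basis, then $A_{abc}=0$ and (C2) holds. The best order is $n^{-5/2}$, attained by $u_n=h+(\Delta h+h)/(2n)$.

For three planar vectors at angles of $120^\circ$, we have $A_{abc}=\rho\sum k_{la}k_{lb}k_{lc}$ with an independent $\rho\sim N(0,1/3)$. Then $Q(A)$ is a nonzero multiple of $\rho\sum\rho_lk_l$. The best order is $n^{-2}$, even among all partners.

#### 2.3.5. Gaussian mean and variance

For $N(\mu,v)$ with $\theta=(\mu,v)$, the natural parameter is $\eta=(\mu,-1/2)/v$. The family is projective, so every prior has an exact partner.

## 3. Proofs

Write $m=\hat\theta_{\rm PM}$ and $\hat t=\hat\theta_{\rm MAP}$, and put
$$
S=-n\nabla L(m),\quad X_n=\sqrt n(m-\theta_0),\quad A_n(\theta)=\frac1{\sqrt n}\sum_\nu R(y_\nu;\theta),\quad \bar\sigma_n=\sigma_0+\frac{\sigma_1}n.
$$

### Proof of Theorem 2.1

We use five lemmas, whose proofs follow those of the two theorems.

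**Lemma 3.1.** *With $z_n=\mathbf j(L+h/n)(m)$, we have*
$$
S=\nabla h(m)+\Phi(z_n)+n^{-1}\Psi(z_n)+O_p(n^{-2}) \tag{6}
$$
*and*
$$
S=\bar\sigma_n(m)+\sum_{i=1}^3n^{-i/2}P_i(m,A_n(m))+O_p(n^{-2}), \tag{7}
$$
*where $P_1(\theta,A)=\Phi'[A]$, $P_2(\theta,A)=Q(A)$, and*
$$
P_3(\theta,A)=\tfrac16\Phi'''[A,A,A]+\Phi''[A,\ \mathbf jh-\beta^a\sigma_{0a}]+\Psi'[A]-B^aP_{1a}.
$$
*Moreover, $A_n(m)=A_n(\theta_0)+o_p(1)$ and $(X_n,A_n(\theta_0))\Rightarrow(X,A)$, where $X\sim N(0,g^{-1})$ is independent of $A$.*

**Lemma 3.2.** *If $u_n$ is continuous and $\sup|u_n|=o(n)$, then $\hat t$ exists with probability tending to one and is consistent. Whenever $\hat t$ is consistent and $u_n$ is $C^2$ with $\nabla^2u_n=o(n)$ uniformly near $\theta_0$,*
$$
m-\hat t=n^{-1}\{g^{-1}(\theta_0)+o_p(1)\}\{S-\nabla u_n(m)\}. \tag{8}
$$

**Lemma 3.3.** *The form $\sigma_1$ is closed for every prior if and only if (C3) holds.*

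**Lemma 3.4.** *If $A_{ab}=0$ almost surely at every $\theta$, the model is an exponential family. If (C0) and (C3) also hold, the family is projective.*

**Lemma 3.5.** *In an exponential family, $S=s_n(m)$ with probability tending to one, for nonrandom one-forms $s_n$. On each compact set, $s_n$ is defined for large $n$ and is bounded in every $C^k$ norm. If the family is projective, the exact tame partner of Theorem 2.1(b) exists.*

We say that $P_i$ *vanishes* if $P_i(\theta,A)=0$ almost surely at every $\theta$. Thus (C1) and (C2) say that $P_1$ and $P_2$ vanish. Since $P_i(\theta,0)=0$, it suffices that $P_i(\theta,A)$ be almost surely constant at each $\theta$.

If $P_i$ vanishes, it is zero on the support of $A$. This is a linear space containing $A_n(\theta)$ almost surely. By continuity in $\theta$, the $i$th term of the sum in (7) is then almost surely zero.

**Step 1: Upper bounds.** Multiply the function in part (a) by a cutoff in $C_c^\infty(\Theta)$. Let the cutoff equal one on compact sets that exhaust $\Theta$ so slowly that $\sup|u_n|=o(n)$. This partner is tame, and (7) and (8) give the stated orders. Likewise, $u_n=0$ always gives $O_p(n^{-1})$.

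**Step 2: The random terms must vanish.** Put $P_0=0$. Suppose that a tame partner has gap $o_p(n^{-1-i/2})$, where $0\le i\le3$. We show by induction on $i$ that $P_i$ vanishes and that
$$
n^{i/2}(\nabla u_n-\bar\sigma_n)\to0\quad\text{pointwise on }\Theta. \tag{9}
$$
The earlier $P$'s vanish by the induction hypothesis. Hence (7), (8) and Taylor's theorem give
$$
P_i(\theta_0,A_n(\theta_0))=n^{i/2}(\nabla u_n-\bar\sigma_n)(m)+o_p(1)=q_n(X_n)+o_p(1).
$$
Here $q_n$ is a nonrandom polynomial of degree at most $i$, and $q_n(0)$ is the left side of (9) at $\theta_0$. Tameness makes the Taylor remainder $O_p(n^{-1/2})$.

The coefficients of $q_n$ are bounded. Otherwise, normalizing them and passing to a subsequence would give a nonzero polynomial that vanishes at $X$ almost surely. Every subsequential limit $q$ satisfies $P_i(\theta_0,A)=q(X)$ almost surely. By independence both sides are constant, and hence zero. This proves the claim.

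**Step 3: The nonrandom terms must be closed.** For $i=0$, (9) gives $\nabla u_n\to\sigma_0$. For $i=2$, it gives $n(\nabla u_n-\sigma_0)\to\sigma_1$. It therefore suffices to show that a smooth pointwise limit of continuous gradients is closed.

By Baire's theorem, every ball contains a smaller ball on which the sequence is uniformly bounded. On that ball, loop integrals of the limit vanish by dominated convergence. The limit is thus closed on a dense set, and so everywhere. This completes part (a).

**Step 4: Classification.** Part (a), Step 1 and Lemma 3.3 give the first three rows and the upper bound in the fourth.

Suppose that every prior has a tame partner with gap $o_p(n^{-5/2})$. Then (C0)–(C3) hold, and $P_3$ vanishes for every prior. Add to $h$ a function in $C_c^\infty(\Theta)$ that equals $\{\zeta\cdot(\theta-\theta_0)\}^3/6$ near $\theta_0$. This changes $P_{3c}(\theta_0,A)$ by
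$$
\tfrac12A^{ab}\zeta_a\zeta_b\zeta_c. \tag{10}
$$
Since $\zeta$ and $\theta_0$ are arbitrary, $A_{ab}=0$. By Lemma 3.4, the model is a projective exponential family. This proves the lower bound in the fourth row.

Lemma 3.5 gives the last row. By the necessity already proved, its models satisfy (C0)–(C3), so the rows are disjoint. ∎

### Proof of Theorem 2.2

The upper bounds rest on one more lemma.

**Lemma 3.6.** *Let $s_n$ be nonrandom one-forms that, on each compact set, are defined and bounded in $C^1$ for large $n$. There are $u_n\in C_c^\infty(\Theta)$ with $\sup|u_n|\to0$ and $\sup|\nabla^2u_n|=o(n)$ such that*
$$
\nabla u_n(m)=s_n(m)+O_p(n^{-k})\quad\text{for all }k\text{ and all }\theta_0.
$$

Apply this lemma to $\bar\sigma_n$, or in an exponential family to the forms of Lemma 3.5. Lemmas 3.1 and 3.2 then give all the upper bounds.

For the lower bounds, let the data be continuous. Suppose that some partner has gap $o_p(\epsilon_n)$, where $\epsilon_n=n^{-1-i/2}$ and $1\le i\le3$. We show by induction that $P_i$ vanishes. Together with (10) and Lemma 3.4, this proves the theorem.

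**Step 1: Convergence in total variation.** Let $Z(y)$ list the derivatives of $\ell$ at $\theta_0$ of orders one to six. Put $Z_n=n^{-1/2}\sum\{Z(y_\nu)-\mathrm EZ\}$, and let $\mathcal Z$ be the range of the covariance of $Z$.

Since the sample space is connected, the images of the differentials of $Z$ together span $\mathcal Z$. For some $N$, the map $Z(y_1)+\dots+Z(y_N)$ is therefore a submersion at some point. Its law then has a nonzero absolutely continuous component on a translate of $\mathcal Z$.

For i.i.d. vectors with finite nonsingular covariance, this property implies the central limit theorem in total variation. This is Prohorov's theorem; see Bally and Caramellino (2016) for the multivariate form. Thus $Z_n$ converges in total variation to a Gaussian vector on $\mathcal Z$.

Divide (6) by $n$, and replace $L$ by its sixth-degree Taylor polynomial at $\theta_0$. The total error is $O_p(n^{-3})$. Without the error term, we obtain a smooth equation in $(m,Z_n/\sqrt n,1/n)$. It holds at $(\theta_0,0,0)$, where its derivative in $m$ is the invertible matrix $g$. The implicit function theorem gives a smooth function $\mathcal M$ such that
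$$
m=\tilde m+O_p(n^{-3}),\qquad \tilde m=\mathcal M(Z_n/\sqrt n,\,1/n).
$$

Use linear coordinates $(x,\alpha)$ on $\mathcal Z$. Here $x$ is $g^{-1}$ times the score component, and $\alpha$ is the residual of the other components after regression on the score. The map
$$
(x,\alpha)\mapsto\big(\sqrt n\{\mathcal M((x,\alpha)/\sqrt n,1/n)-\theta_0\},\ \alpha\big)
$$
tends to the identity in $C^1$ on compact sets. A change of variables and Scheffé's lemma show that $(\sqrt n(\tilde m-\theta_0),A_n(\theta_0))$ tends to $(X,A)$ in total variation.

**Step 2: Comparison of two samples.** Fix $v\in\mathbb R^d$, and let $A^*$ be a copy of $A$ independent of $(X,A)$. The law of $(X-\sqrt n\epsilon_nv,A^*)$ also tends to that of $(X,A)$ in total variation.

By maximal coupling, we can construct two samples, each of law $P^n_{\theta_0}$, whose statistics from Step 1 equal $(X,A)$ and $(X-\sqrt n\epsilon_nv,A^*)$ with probability tending to one. Mark the second sample by an asterisk. Then
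$$
\hat t-\hat t^*=\epsilon_n\{v+o_p(1)\}.
$$
Each estimate maximizes its own objective. Adding the two resulting inequalities cancels $u_n$ and gives
$$
L(\hat t)-L(\hat t^*)+L^*(\hat t^*)-L^*(\hat t)\ge0.
$$
The Hessians are bounded near $\theta_0$ with probability tending to one. Hence, for a constant $C$ independent of $v$,
$$
\{\nabla L(\hat t)-\nabla L^*(\hat t^*)\}\cdot(\hat t-\hat t^*)\ge-C|\hat t-\hat t^*|^2. \tag{11}
$$
By (7) and the induction hypothesis,
$$
\nabla L(\hat t)=-n^{-1}\bar\sigma_n(\hat t)-\epsilon_n\{P_i(\theta_0,A)+o_p(1)\},
$$
and similarly for the second sample. The forms $\bar\sigma_n$ are uniformly Lipschitz near $\theta_0$. Dividing (11) by $\epsilon_n^2$ and letting $n\to\infty$ therefore gives
$$
\{P_i(\theta_0,A)-P_i(\theta_0,A^*)\}\cdot v\le C|v|^2\quad\text{almost surely}.
$$
Let $v\to0$ along both directions of each coordinate axis. The two independent copies of $P_i(\theta_0,A)$ must be equal, so they are constant. Thus $P_i$ vanishes. ∎

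### Proof of Lemma 3.1

The leading part of (6) is the usual Laplace correction (see Miyata, 2004). Formally, (6) is the stationarity equation of the two-loop effective action (Jackiw, 1974). We derive it with its error bound.

**Step 1: Posterior moments.** By H1, there is a ball about $\theta_0$ on which, with probability tending to one, $L$ is uniformly strictly concave and has bounded derivatives up to order seven. Also $\nabla L(\theta_0)=O_p(n^{-1/2})$.

Multiply the posterior by a smooth cutoff supported in this ball and equal to one near $\theta_0$. Let $\mathbb E$ denote the resulting normalized expectation. Gaussian upper and lower bounds on the likelihood give $\mathbb E|\theta-\theta_0|^k=O_p(n^{-k/2})$. By H3, the cutoff affects the mean and the integrations by parts below by $O_p(n^{-k})$ for every $k$. We omit these errors.

Put $\xi=\theta-m$, so that $\mathbb E\xi=0$ and $\mathbb E|\xi|^k=O_p(n^{-k/2})$. Write $\mu^{a\cdots b}=\mathbb E[\xi^a\cdots\xi^b]$. Let $F=nL+h$, with subscripts denoting its derivatives at $m$. In this step, raise indices with $G=(-\nabla^2F(m))^{-1}=O_p(n^{-1})$.

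For a polynomial $f(\xi)$, integration by parts gives $\mathbb E[\partial_cf+f\,\partial_cF(\theta)]=0$. Expanding about $m$, we obtain
$$
\mathbb E[f\xi^a]=G^{ac}\,\mathbb E\Big[\partial_cf+f\big\{F_c+\tfrac12F_{crs}\xi^r\xi^s+\tfrac16F_{cbrs}\xi^b\xi^r\xi^s+\cdots\big\}\Big]. \tag{12}
$$
In each use, we stop when the remainder has total degree six in $\xi$. It then contributes $O_p(n^{-3})$.

Taking $f=1$ gives $F_c=O_p(1)$. Monomials of degrees two and four show, in turn, that the third moments are $O_p(n^{-2})$ and the fifth moments are $O_p(n^{-3})$. Degree one gives $\mu^{ab}=G^{ab}+O_p(n^{-2})$. Taking $f=1$ again gives $F_c=-\frac12F_{cr}{}^r+O_p(n^{-1})$. Degrees three, two and one now give, successively,
$$
\begin{aligned}
\mu^{abrs}&=G^{ab}G^{rs}+G^{ar}G^{bs}+G^{as}G^{br}+O_p(n^{-3}),\\
\mu^{abr}&=F^{abr}+O_p(n^{-3}),\\
\mu^{ab}&=G^{ab}+\tfrac12F^{ars}F^b{}_{rs}+\tfrac12F^{abr}{}_r+O_p(n^{-3}).
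\end{aligned}
$$
Insert these in the identity for $f=1$, which is
$$
F_c+\tfrac12F_{cab}\mu^{ab}+\tfrac16F_{cabr}\mu^{abr}+\tfrac1{24}F_{cabrs}\mu^{abrs}=O_p(n^{-2}).
$$
The result is $\nabla F+\Phi(\mathbf jF)+\Psi(\mathbf jF)=O_p(n^{-2})$ at $m$. Homogeneity gives (6).

**Step 2: Separation of the random terms.** Since $S=O_p(1)$, we have $X_n=g^{-1}\sqrt n\,\nabla L(\theta_0)+o_p(1)$. Differentiating $\mathrm E_\theta R=0$ gives $\mathrm E_\theta\partial_aR=-\mathrm E_\theta[R\ell_a]=0$. The mean value theorem and the uniform law of large numbers then give $A_n(m)=A_n(\theta_0)+o_p(1)$. The joint limit follows from the central limit theorem, because $R$ is uncorrelated with the score.

By (3), with all coefficients evaluated at $m$,
$$
z_n=\bar z+n^{-1/2}A_n+n^{-1}(\mathbf jh-\beta^aS_a).
$$
A first expansion of (6) gives $S=\sigma_0+n^{-1/2}P_1+O_p(n^{-1})$. Substitute this in $z_n$, and expand $\Phi$ to third order and $\Psi$ to first order. The coefficient of $n^{-1}$ is
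$$
\Phi'[\mathbf jh-\beta^a\sigma_{0a}]+\Psi(\bar z)+Q(A_n)=\sigma_1+P_2,
$$
and the coefficient of $n^{-3/2}$ is $P_3$. ∎

### Proof of Lemma 3.2

The first assertion follows from H2. For the second, expand $n\nabla L(\hat t)+\nabla u_n(\hat t)=0$ about $m$. The Hessian averaged over the segment is $-n\{g(\theta_0)+o_p(1)\}$, which gives (8). ∎

### Proof of Lemma 3.3

We may assume $d\ge2$. The operator $\mathcal D$ is linear and local. Hence $\sigma_1$ is closed for all priors exactly when $\gamma$ is closed and $\mathcal Df$ is closed for all smooth $f$. By (2),
$$
2\mathcal D_cf=\partial_c(g^{ab}f_{ab})-\Gamma^{ab}{}_cf_{ab}-2B_c^af_a.
$$
Suppose that this is always closed, and take $f=\{\zeta\cdot(\theta-\theta_0)\}^3/6$. At $\theta_0$, the quadratic forms $q_c(\zeta)=\Gamma^{ab}{}_c\zeta_a\zeta_b$ satisfy $q_c\zeta_r=q_r\zeta_c$. Therefore $q_c=2(\phi^a\zeta_a)\zeta_c$ for some $\phi$. This is the first equation of (4).

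Given that equation, we have
$$
\mathcal D_cf=\tfrac12\partial_c(g^{ab}f_{ab}-2\phi^af_a)+M_c^af_a,\qquad M_c^a=\partial_c\phi^a-B_c^a.
$$
Testing with $f=\{\zeta\cdot(\theta-\theta_0)\}^2$ shows that every $\zeta\neq0$ is an eigenvector of $M(\theta_0)$. Thus $M=\lambda(\theta)I$. Testing with linear $f$ shows that $\nabla\lambda$ is parallel to every vector, so $\lambda$ is constant. Conversely, under (4) the last display is a gradient. ∎

### Proof of Lemma 3.4

Both assertions are versions of classical facts in affine and projective geometry; we give direct proofs.

By continuity, $\ell_{ab}+g_{ab}=\Gamma_{ab}{}^c\ell_c$ holds for all $\theta$ when $y$ is outside one null set. Fix such a point $y_0$. The functions $f=\ell(y;\cdot)-\ell(y_0;\cdot)$ solve $f_{ab}=\Gamma_{ab}{}^cf_c$.

Along a segment, this is a linear differential equation for $\nabla f$. The solutions modulo constants therefore form a space of dimension at most $d$. A basis $\eta$ gives $\ell=T\cdot\eta+\ell(y_0;\cdot)+T_0$. Since $g$ is positive definite, the basis has $d$ elements and its Jacobian is invertible.

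Now assume (C0), (C3) and $d\ge2$. By (2) and (4), $\omega=-\nabla\log\pi_{\rm J}-\phi$. Hence $\phi=-\nabla\log w$ for some $w>0$. The equation $\eta_{ab}=\phi_a\eta_b+\phi_b\eta_a$ becomes
$$
(w\eta)_{ab}=w_{ab}\,\eta.
$$
Symmetry of third derivatives gives $w_{ab}\eta_c=w_{ac}\eta_b$. For $b\ne c$, the vectors $\eta_b$ and $\eta_c$ are linearly independent. Thus $w_{ab}=0$, and both $w$ and $w\eta$ are affine. ∎

### Proof of Lemma 3.5

**Step 1: The forms $s_n$.** Put $L_x=x\cdot\eta-\psi$. Let $m_n(x)$ be the corresponding posterior mean, defined on the open convex set $D_n$.

The Jacobian $\partial\eta$ is invertible by H1, and $\eta$ is injective by H2. Since the cumulant function is strictly convex, $\tau(\theta)=\mathrm E_\theta T$ is a diffeomorphism onto an open set. Also $\nabla L_x=(\partial\eta)^\top(x-\tau)$.

Let $\vartheta$ range over a compact set, and put $x=\tau(\vartheta)$. For each $\delta>0$, strict concavity in $\eta$ gives $\varepsilon>0$ such that
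$$
L_x(\theta)-L_x(\vartheta)\le-\varepsilon\{1+|\eta(\theta)|\}\qquad\text{for }|\theta-\vartheta|\ge\delta.
$$
By H3, $(1+|\theta|)e^{n_0L_{x_0}+h}$ is integrable for some $n_0$ and $x_0$. Write
$$
nL_x=n_0L_{x_0}+(n-n_0)L_x+n_0(x-x_0)\cdot\eta.
$$
It follows that $\tau(\vartheta)\in D_n$ for large $n$. It also follows that the tails of
$$
\int f(\theta)\,e^{n\{L_x(\theta)-L_x(\vartheta)\}+h(\theta)}\,d\theta,\qquad f=1,\theta^1,\dots,\theta^d,
$$
separated by a smooth cutoff, are exponentially small together with all their $\vartheta$-derivatives.

The Morse lemma with parameters turns the central part into $\int e^{-n|v|^2/2}b(v,\vartheta)\,dv$, with $b$ smooth and compactly supported in $v$. This equals $(2\pi/n)^{d/2}\{b(0,\vartheta)+O(n^{-1})\}$ in every $C^k$ norm. Taking ratios gives
$$
m_n(\tau(\vartheta))=\vartheta+O(n^{-1})\quad\text{in every }C^k\text{ norm}.
$$
On compact convex sets that exhaust $\Theta$ slowly enough, this map has an inverse $\vartheta_n(\theta)$. On each fixed compact set, $\vartheta_n(\theta)=\theta+O(n^{-1})$ in the same sense. The required forms are
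$$
s_n(\theta)=n\,\partial\eta(\theta)^\top\{\tau(\theta)-\tau(\vartheta_n(\theta))\}.
$$
Indeed, $\bar T\to\tau(\theta_0)$ in probability, so $\bar T\in D_n$ and $S=s_n(m)$ with probability tending to one.

**Step 2: Exact matching.** In a projective family, we claim that $\eta\circ m_n=\nabla\Lambda_n$ on $D_n$, for some $\Lambda_n$ with positive definite Hessian.

If $d=1$, then $m_n'$ is $n$ times the posterior covariance of $\theta$ and $\eta(\theta)$. It has the sign of $\eta'$, so any primitive of $\eta\circ m_n$ works. If $d\ge2$, take
$$
\Lambda_n(x)=n^{-1}\log\int w\,e^{nL_x+h}\,d\theta.
$$
Its gradient is the ratio of the posterior means of $w\eta$ and $w$. Both functions are affine, so this ratio is $\eta(m_n(x))$. Its Hessian is $n$ times a nonsingular covariance matrix.

Following the duality argument of Gribonval (2011) and Gribonval and Nikolova (2021), put
$$
u_n(\theta)=n\psi(\theta)-n\sup_{x\in D_n}\{x\cdot\eta(\theta)-\Lambda_n(x)\},
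$$
with $u_n=0$ if $D_n$ is empty. For $x\in D_n$, we have $nL_x(\theta)+u_n(\theta)\le n\Lambda_n(x)$. Equality holds exactly when $\eta(\theta)=\nabla\Lambda_n(x)$, that is, when $\theta=m_n(x)$.

Finally, $u_n$ is smooth on the open set $m_n(D_n)$. Stationarity gives $\nabla u_n=s_n$ on each compact set for large $n$, so the partner is tame. ∎

### Proof of Lemma 3.6

We adapt the cube construction behind the Lusin-type theorem for gradients of Alberti (1991), in the iterated form used by Balogh (2003). The additional point is to place the cubes so that one partner works for every $\theta_0$, including for discrete data.

**Step 1: Construction.** Choose compact convex sets $\Theta_n$ that exhaust $\Theta$ so slowly that $\|s_n\|_{C^1(\Theta_n)}\le\log n$ for large $n$. Put
$$
\delta=n^{-1/2},\qquad\varepsilon=n^{-1/8},\qquad N=\lceil\log n\rceil.
$$
For a cube $V$ with center $x_V$ and side $r$, the *core* and *inner core* consist of the points at distance at least $\varepsilon r$ and $2\varepsilon r$ from its complement. For each vector $v$, a cutoff gives a smooth function $b_{V,v}$, supported inside $V$, that equals $v\cdot(\theta-x_V)$ on the core. With constants depending only on $d$,
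$$
|b_{V,v}|\le C|v|r,\qquad|\nabla^2b_{V,v}|\le C|v|/(\varepsilon^2r).
$$

The first generation consists of the cubes of the grid $\delta\mathbb Z^d$ that lie in $\Theta_n$. To each of them, Step 2 assigns grids of sides $\delta^2,\dots,\delta^N$. Within that cube, generation $l+1$ consists of the grid cubes of side $\delta^{l+1}$ that lie in the core of a cube of generation $l$, their parent.

Put $v_V=s_n(x_V)$ in the first generation, and $v_V=s_n(x_V)-s_n(x_{\rm parent})$ afterwards. In generation $l$, we have $|v_V|\le C\delta^{l-1}\log n$. Let $u_n=\sum_Vb_{V,v_V}$. Cubes of one generation have disjoint interiors, so
$$
\sup|u_n|\le C\delta\log n,\qquad \sup|\nabla^2u_n|\le\frac{CN\log n}{\varepsilon^2\delta}=o(n).
$$
On the core of a cube $V$ of generation $N$, the gradients telescope:
$$
\nabla u_n=s_n(x_V)=s_n+O(\delta^N\log n).
$$
This error is smaller than every power of $1/n$. It remains to ensure that $m$ lies in such a core.

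**Step 2: Choice of grids.** Since $\delta\le\varepsilon$, it suffices that $m$ lie in the inner core of a first-generation cube and in an inner core of each grid assigned to that cube.

Under a uniformly random shift of a grid, a fixed point misses the inner cores with probability at most $4d\varepsilon$. By Fubini's theorem, we can choose the grids of each first-generation cube $V$ so that
$$
P^n_{x_V}(m\text{ misses the inner cores of at least one of these grids})\le4dN\varepsilon\to0. \tag{13}
$$

Fix $\theta_0$ and $C_0>0$. For large $n$, the ball $|\theta-\theta_0|\le C_0\delta$ is covered by a bounded number of first-generation cubes, with centers $\theta_0+O(n^{-1/2})$. Condition H1 gives local asymptotic normality. By Le Cam's first lemma, $P^n_{\theta_0}$ is contiguous to $P^n_{x_V}$ along any sequence of such cubes. The corresponding events in (13) therefore also have $P^n_{\theta_0}$-probability tending to zero.

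Within this ball, missing the first-generation inner cores places $X_n$ in a bounded number of coordinate slabs of width $4\varepsilon$. This has probability tending to zero, because $X_n$ has a nondegenerate Gaussian limit. Letting $C_0\to\infty$ completes the proof. ∎

## Supplement: Regularity conditions

- **H1.** The density $p$ is positive and $C^\infty$ in $\theta$, and $g$ is positive definite. For each $\theta_0$ and $k$, there are a neighborhood $O$ and a function $W(y)\ge1$ that bounds the derivatives of $\ell$ of orders $1,\dots,k$ on $O$. They satisfy $\int W^q\sup_{\theta\in O}p\,dy<\infty$ for every $q$.
- **H2.** For each $\theta_0$ and $\delta>0$, there is $\varepsilon>0$ such that $\sup_{|\theta-\theta_0|\ge\delta}L(\theta)\le L(\theta_0)-\varepsilon$ with probability tending to one.
- **H3.** The function $h$ is $C^\infty$, and for all $\theta_0$, $\delta>0$ and $k$,
$$
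\int_{|\theta-\theta_0|\ge\delta}(1+|\theta|)\,e^{n\{L(\theta)-L(\theta_0)\}+h(\theta)}\,d\theta=O_p(n^{-k}).
$$

Under H2, every smooth positive probability density with a finite first moment satisfies H3. Where the posterior mean does not exist, we assign it a fixed value in $\Theta$. We assume more smoothness than Okudo and Yano (2026) because our expansions go further.

## References

Alberti, G. (1991). A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 110–118.

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.

Balogh, Z. M. (2003). Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.* 564, 63–83.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3, 1189–1242.

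Ghosh, M. and Liu, R. (2011). Moment matching priors. *Sankhyā A* 73, 185–201.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59, 2405–2410.

Gribonval, R. and Nikolova, M. (2021). On Bayesian estimation and proximity operators. *Appl. Comput. Harmon. Anal.* 50, 49–72.

Jackiw, R. (1974). Functional evaluation of the effective potential. *Phys. Rev. D* 9, 1686–1701.

Liu, K. (2026). Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.

Miyata, Y. (2004). Fully exponential Laplace approximations using asymptotic modes. *J. Amer. Statist. Assoc.* 99, 1037–1049.

Miyata, Y. and Yanagimoto, T. (2024). Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673.

Okudo, M. and Yano, K. (2026). Matching prior pairs connecting Maximum A Posteriori estimation and posterior expectation. *Bayesian Anal.* 21, 699–723. arXiv:2312.09586.

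Yanagimoto, T. and Miyata, Y. (2024). A pair of novel priors for improving and extending the conditional MLE. *J. Statist. Plann. Inference* 231, 106117.

Yanagimoto, T. and Ohnishi, T. (2020). A characterization of Jeffreys' prior with its implications to likelihood inference. In *Pioneering Works on Distribution Theory*, 103–121. Springer.

Yano, S. (2026). Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355.
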